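# Weight Design for Consensus over Directed Graphs: The Best Robustness Margin within a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, within a factor of two, how robust the linear consensus protocol over a given directed graph can be made by choosing its edge weights. Robustness is measured by the gain margin of the most vulnerable edge, relative to the weight of that edge. For every digraph with a globally reachable node, the supremum of this margin over positive weights is shown to lie between $\nu/2$ and $\nu$, where $\nu$ is the fractional packing number of rooted in-branchings. In a network with a leader, $\nu$ is the edge connectivity to the leader. Moreover, one fixed choice of weights preserves consensus when any set of fewer than $\nu/4$ weights is multiplied by constants in $[-1,1]$, whereas deleting fewer than $2\nu$ suitable edges defeats every choice. The weights come from a fixed point theorem and operate on widely separated time scales. Examples show that such a separation is unavoidable in general, and that the supremum can be smaller than $\nu$.

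## I. Introduction

A consensus protocol can tolerate a negative weight on an edge if the rest of the network compensates for it. For undirected graphs, the tolerable perturbation is the reciprocal of an effective resistance [1]. Mukherjee and Zelazo [2] expressed the corresponding limit for a directed graph (digraph) as a gain margin, which identifies the edge most vulnerable to an attacker. They interpreted this margin graph theoretically for acyclic digraphs and for the directed cycle, and called for an interpretation on more general digraphs. Further stability tests for digraphs with negative weights appear in [3]–[5]. All these tests take the weights as given. They do not reveal how much robustness a topology can provide when the weights are chosen well, which is the question considered here.

For undirected graphs with symmetric perturbations, this question reduces to known results. The relative margin of an edge is then the reciprocal of its probability of belonging to a weighted random spanning tree, and methods for spreading such a tree evenly over the edges are given in [6], [7]. For digraphs, the tree probability describes the loop only at zero frequency. It will be seen that weights which are optimal at zero frequency can have a margin of about two or less, in digraphs where an arbitrarily large margin is achievable. Connectivity conditions also govern resilience to malicious agents [8], [9], but those schemes rely on decoding or on discarding extreme values. The protocol studied here is the ordinary linear one.

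The main result is that every digraph with a globally reachable node satisfies
$$\nu/2\;\le\;\sup_{w>0}\;\min_{e}\;\frac{\text{gain margin of edge }e}{w_e}\;\le\;\nu ,$$
where $\nu$ is the fractional packing number of rooted in-branchings. The two bounds do not depend on the number of agents or on the lengths of the cycles. The result follows from a cut criterion for prescribing a separate margin on every edge, whose necessary and sufficient forms differ by a factor of two. The same weights also protect against simultaneous faults. The largest number of edges that can be arbitrarily weakened, deleted or reversed in sign, by constant factors in $[-1,1]$, lies between $\nu/4-1$ and $2\nu$.

Three known tools are used: the nested structure of extremal forests [10], Foster's resistance identity [11], and the time-scale separation of Fisher and Fuller [12]. The new step is a fixed point argument that selects the weights together with an ordering of the agents by speed, so that no edge is overused at any time scale.

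Section II develops the required properties of random forests. The robustness theorems are proved in Section III. Section IV presents examples that mark their limits, and conclusions follow in Section V.

*Notation.* The digraph $\mathcal G=(V,\mathcal E)$ has $n\ge2$ nodes and $m$ edges, and is always assumed to have a globally reachable node. Parallel edges are allowed and loops are not. Node $i$ is the *parent* of the edge $e=(i,j)$, and $\mathrm{out}(S)$ is the set of edges from $S$ to $V\setminus S$. A *subpartition* is a family of $q\ge2$ disjoint non-empty subsets of $V$. The $i$-th standard basis vector is $\mathbf b_i$. For real weights $w$, the protocol is
$$\dot x=-L_wx,\qquad (L_wx)_i=\sum_{e=(i,j)}w_e(x_i-x_j). \tag{1}$$
It reaches consensus from every initial state if and only if all zeros of the monic polynomial $p_w(s)=\det(sI+L_w)/s$ lie in the open left half plane. This holds whenever $w>0$.

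## II. Spanning Forests of Weighted Digraphs

For a non-empty set $A\subseteq V$, an *$A$-forest* is a set of edges without directed cycles that contains exactly one outgoing edge of each node outside $A$, and no outgoing edge of a node in $A$. The nodes of $A$ are its *roots*. A forest with one root is a *rooted in-branching*. Define
$$\nu(\mathcal G)=\min\ \frac1{q-1}\sum_{a=1}^q|\mathrm{out}(S_a)|, \tag{2}$$
where the minimum is over all subpartitions $S_1,\dots,S_q$.

By a theorem of Frank [13], which extends that of Edmonds [14], $\mathcal G$ contains $k$ edge-disjoint rooted in-branchings, with arbitrary roots, if and only if $\nu\ge k$. Replicating the edges shows that $\nu$ is the fractional packing number of in-branchings. If $\mathcal G$ has a *leader*, that is, a node $r$ of out-degree zero, then (2) reduces to the minimum of $|\mathrm{out}(S)|$ over non-empty sets $S$ with $r\notin S$. Only the formula (2) is used in the proofs.

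### A. Rooted Forests: Properties

Let $w(F)=\prod_{e\in F}w_e$, and let $Z_A(w)$ be the sum of $w(F)$ over all $A$-forests. This sum has at most $2^m$ terms. By the matrix-tree theorem [15], $Z_A$ is the principal minor of $L_w$ indexed by $V\setminus A$. Hence, for all real weights,
$$s\,p_w(s)=\sum_{A\ne\emptyset}s^{|A|}Z_A(w). \tag{3}$$
In particular, $p_w(0)$ is the total weight of the rooted in-branchings.

Call $A$ *admissible* if an $A$-forest exists. There are admissible sets of every size from $1$ to $n$. For $w>0$ and admissible $A$, put
$$\mu_e^A=\frac{w_e}{Z_A}\frac{\partial Z_A}{\partial w_e}.$$
This is the probability that $e$ belongs to an $A$-forest drawn in proportion to its weight. The corresponding probability for a rooted in-branching with unrestricted root is denoted by $\mu_e$.

Let $e=(i,j)$. If $i\in A$, then $\mu_e^A=0$. Otherwise, since $\partial L_w/\partial w_e=\mathbf b_i(\mathbf b_i-\mathbf b_j)^T$, differentiating the minor gives
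$$\mu_e^A=w_e(\phi_i-\phi_j),\quad\text{where }\phi=0\text{ on }A\text{ and }L_w\phi=\mathbf b_i\text{ on }V\setminus A. \tag{4}$$
The principal submatrix involved is a nonsingular M-matrix, so $\phi$ is unique and nonnegative.

Write $Z_{(k)}=\max_{|A|=k}Z_A$. The first lemma follows from a known exchange property of extremal forests [10]. The argument is included for completeness.

**Lemma 1.** *For every $w>0$, the nodes can be labelled $1,\dots,n$ so that the sets $A_k=\{1,\dots,k\}$ satisfy $2^mZ_{A_k}\ge Z_{(k)}$ for all $k$.*

*Proof.* Let $F$ be a heaviest forest with $k<n$ roots, and let $A$ be its root set. Let $F'$ be a heaviest forest with $k+1$ roots. Some tree of $F'$, with node set $X$ and root $v$, contains no node of $A$.

Form $F_1$ by taking the outgoing edges from $F'$ at nodes of $X$, and from $F$ elsewhere. Form $F_2$ by the opposite choice. No edge of $F_1$ leaves $X$ and no edge of $F_2$ enters $X$, so neither contains a cycle. Thus $F_1$ is an $(A\cup\{v\})$-forest and $F_2$ is a forest with $k$ roots. Since $w(F_1)w(F_2)=w(F)w(F')$ and $w(F_2)\le w(F)$, the forest $F_1$ is a heaviest one with $k+1$ roots.

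By induction, there are nested sets $A_k$, each the root set of a heaviest forest with $k$ roots. The weight of that forest is at most $Z_{A_k}$ and at least $2^{-m}Z_{(k)}$. ∎

Two classical facts about resistor networks are needed next. Consider a connected network with conductances $\kappa_e$, let $R_e$ be the effective resistance between the ends of $e$, and put
$$Q(g)=\sum_{e=(i,j)}\kappa_e(g_i-g_j)^2 .$$
*Dirichlet's principle* states that, for $e=(i,j)$, the minimum of $Q(g)$ subject to $g_i=1$, $g_j=0$ equals $1/R_e$. The minimiser takes values in $[0,1]$. *Foster's identity* [11] states that $\sum_e\kappa_eR_e$ is the number of nodes minus one.

The following lemma is a form of the known comparison between the capacities of a Markov chain and of its symmetrisation [16].

**Lemma 2.** *Let $\mathcal G$ be strongly connected, $w>0$, and $\pi^TL_w=0$ with $\pi>0$. Regard each edge $e=(i,j)$ as a resistor of conductance $\kappa_e=\pi_iw_e$. Then $\mu_e^A\le2\kappa_eR_e$ for every edge $e$ and every non-empty $A$.*

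*Proof.* The relation $\pi^TL_w=0$ says that the incoming and outgoing conductances at each node have equal sums. Therefore
$$Q(g)=2\sum_v\pi_vg_v(L_wg)_v .$$
Assume $i\notin A$, take $\phi$ from (4), and set $g_v=\max\{\phi_v-\phi_j,0\}$. If $g_v>0$, then $v\notin A$ and $(L_wg)_v\le(L_w\phi)_v$. Hence $Q(g)\le2\pi_ig_i$. Since $g_j=0$, Dirichlet's principle gives
$$g_i^2\le R_eQ(g)\le2\pi_iR_eg_i .$$
Thus $\phi_i-\phi_j\le g_i\le2\pi_iR_e$, and (4) completes the proof. ∎

### B. Digraphs with Vanishing Weights: Limits

The probabilities $\mu_e^A$ will be controlled only for those root sets that are nearly the heaviest of their size. For $w>0$, define the *load* of an edge by
$$f_e(w)=\max_{A\text{ admissible}}\chi_A\,\mu_e^A,\qquad \chi_A=\min\Big\{1,\ \frac{2^mZ_A}{Z_{(|A|)}}\Big\}. \tag{5}$$
The load is continuous in $w$, although the labelling in Lemma 1 is not. That labelling has $\chi_{A_k}=1$, and so $\mu_e^{A_k}\le f_e$ for all $k$.

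In this subsection, $w^N\in(0,1]^m$ is a sequence converging to some $w^\infty\ge0$, and all quantities are evaluated at $w^N$. An edge is *heavy* if $w_e^\infty>0$ and *light* otherwise. There are a constant $\tau\in(0,1]$ and numbers $\eta=\eta_N\in(0,1]$ tending to zero such that heavy weights are at least $\tau$ and light weights are at most $\eta$.

Consider the digraph on $V$ formed by the heavy edges. Its strongly connected components that no heavy edge leaves are called *classes*, and are denoted by $S_1,\dots,S_q$. Here $q\ge1$, and a class may be a single node. Put $U=S_1\cup\dots\cup S_q$. Every node has a heavy path to $U$, and all edges of $\mathrm{out}(S_a)$ are light.

**Lemma 3.** *Let $e$ be light and $A$ admissible. If $A$ meets every class, or if $A\not\subseteq U$, then $\chi_A\mu_e^A\to0$.*

*Proof.* If $A$ meets every class, some $A$-forest consists of heavy edges. Then $Z_A\ge\tau^n$, and $\mu_e^A\le2^m\eta\tau^{-n}\to0$.

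Suppose next that $A$ misses some class and contains a node $u\notin U$. Let $S$ be a class that $u$ reaches by a heavy path. Choose a class $S'$ disjoint from $A$, taking $S'=S$ if $S$ is disjoint from $A$.

Any $A$-forest $F$ contains an edge of $\mathrm{out}(S')$. Delete this light edge, and let $y\in S'$ be its parent. The set $B=(A\cup\{y\})\setminus\{u\}$ meets $S$, so there is a heavy path from $u$ to $B$. Take a shortest such path. Give each of its nodes, except the last, the next edge of the path in place of any outgoing edge it had. The result is a $B$-forest $F'$, and $|B|=|A|$.

All weights are at most one, a light edge has been removed, and at most $n$ heavy edges have been added. Hence $w(F')\ge w(F)\tau^n/\eta$. It follows that $Z_A\le2^m\eta\tau^{-n}Z_{(|A|)}$, so $\chi_A\to0$. ∎

The remaining root sets are handled together. The bound depends on the number of classes, but not on their sizes or on the nodes outside them.

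**Lemma 4.** *If $q\ge2$, then*
$$\limsup_{N\to\infty}\ \sum_{a=1}^q\ \sum_{e\in\mathrm{out}(S_a)}\ \max_{\substack{A\subseteq U\\ A\text{ admissible}}}\mu_e^A\ \le\ 2(q-1). \tag{6}$$

*Proof.* Add a new light edge for every ordered pair of distinct nodes. Give these edges positive weights, at most $\eta$, so small that no existing $\mu_e^A$ changes by more than $1/N$. The classes are unchanged, and the left side of (6) does not decrease. Thus $\mathcal G$ may be assumed strongly connected. In this proof, $m$ includes the added edges.

*Step 1: Kron reduction to $U$.* For $u\in U$, let $H^u$ be the vector that equals $\mathbf b_u$ on $U$ and satisfies $L_wH^u=0$ outside $U$. Its entry $H^u_j$ is the probability that the random walk with rates $w$, started at $j$, first meets $U$ at $u$. In particular, $H_j^u\ge0$ and $\sum_uH_j^u=1$.

Define a digraph $\hat{\mathcal G}$ on $U$ by replacing each edge $e=(i,j)$ with $i\in U$ by *pieces* $(i,u)$ of weight $w_eH_j^u$, for $u\in U\setminus\{i\}$. Pieces of zero weight are omitted. The successive visits to $U$ of a path in $\mathcal G$ form a path in $\hat{\mathcal G}$, so $\hat{\mathcal G}$ is strongly connected. A heavy edge with parent in a class ends in that class and is its own only piece. All other pieces are called light.

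If $L_w\phi=0$ outside $U$, then $\phi=\sum_{u\in U}\phi_uH^u$, and therefore
$$w_e(\phi_i-\phi_j)=\sum_{u\in U}w_eH_j^u\,(\phi_i-\phi_u). \tag{7}$$
For $A\subseteq U$ and $i\in U\setminus A$, this applies to the vector $\phi$ in (4). Summing (7) over the outgoing edges of each node of $U$ shows that the restriction of $\phi$ to $U$ solves the corresponding equations for $\hat{\mathcal G}$. By (4) and (7), $\mu_e^A$ is then the sum of the $A$-forest probabilities, in $\hat{\mathcal G}$, of the pieces of $e$.

From now on, let $\pi$, $\kappa$ and $R$ refer to $\hat{\mathcal G}$. By Lemma 2, the sum in (6) is at most
$$2\sum_{\text{light pieces }e}\kappa_eR_e. \tag{8}$$

*Step 2: the heavy edges of one class.* Fix a class $S$ with $|S|\ge2$. The products $\kappa_eR_e$ do not depend on the scaling of $\pi$, so assume $\max_{v\in S}\pi_v=1$.

For a heavy edge $(i,j)$ in $S$, the balance of conductances at $j$ gives $m\pi_j\ge\tau\pi_i$. The heavy edges connect $S$ strongly, so each of them has conductance at least $\kappa_0=\tau(\tau/m)^n$.

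The light pieces with parent in $S$ have total conductance at most $m\eta$. The pieces entering $S$ have the same total conductance as those leaving it. Hence the light pieces incident to $S$ have total conductance at most $2m\eta$.

For a heavy edge $e$ in $S$, let $R_e'$ be its effective resistance in the network formed by the heavy edges of $S$ alone. Extend the minimiser in Dirichlet's principle for that network by zero outside $S$. Since $1/R_e'\ge\kappa_0$, this gives
$$\frac1{R_e}\le\frac1{R_e'}+2m\eta\le\frac{1+2m\eta/\kappa_0}{R_e'} .$$
By Foster's identity for the smaller network, the heavy edges of $S$ satisfy $\sum\kappa_eR_e\ge|S|-1-o(1)$. This is also true when $|S|=1$.

*Step 3: subtraction.* Summing over the classes, the heavy edges contribute at least $|U|-q-o(1)$ to Foster's sum for $\hat{\mathcal G}$. That sum equals $|U|-1$. The light pieces therefore contribute at most $q-1+o(1)$, and (8) yields (6). ∎

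### C. Selection of Weights: A Fixed Point

The limits above show that lowering the weights of overloaded edges cannot drive any weight to zero, provided every subpartition has enough outgoing capacity.

**Lemma 5.** *Let the numbers $c_e>0$ satisfy*
$$\sum_{a=1}^q\ \sum_{e\in\mathrm{out}(S_a)}c_e>2(q-1) \tag{9}$$
*for every subpartition. Then there are weights $w>0$ and a labelling of the nodes such that every $A_k=\{1,\dots,k\}$ is admissible and $\mu_e^{A_k}\le c_e$ for all $e$ and $k$.*

*Proof.* By Lemma 1, it suffices to find $w>0$ with $f_e(w)\le c_e$ for all $e$. For $N\ge2$, consider the continuous map of $[1/N,1]^m$ into itself given by
$$w_e\ \longmapsto\ \min\big\{1,\ \max\{1/N,\ w_e+c_e-f_e(w)\}\big\}.$$
Brouwer's theorem provides a fixed point $w^N$. It satisfies
$$w_e^N>1/N\ \Rightarrow\ f_e(w^N)\le c_e,\qquad\quad w_e^N<1\ \Rightarrow\ f_e(w^N)\ge c_e. \tag{10}$$
If all entries of some $w^N$ exceed $1/N$, the proof is complete.

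Otherwise, pass to a convergent subsequence and use the terminology of Section II-B. There is at least one light edge, and by (10) every light edge has $f_e\ge c_e$ for large $N$.

*Case 1:* $q=1$. Every admissible set either meets the only class or is not contained in it. Lemma 3 gives $f_e\to0$ for every light edge, which contradicts $c_e>0$.

*Case 2:* $q\ge2$. The classes form a subpartition whose outgoing edges are light. Lemmas 3 and 4 give
$$\sum_{a}\sum_{e\in\mathrm{out}(S_a)}c_e\ \le\ \limsup_{N\to\infty}\sum_a\sum_{e\in\mathrm{out}(S_a)}f_e\ \le\ 2(q-1),$$
which contradicts (9). ∎

## III. Optimal Robustness of Uncertain Directed Consensus

For $w>0$, the *relative margin* $\rho_e(w)$ is the supremum of all $t$ such that (1) reaches consensus whenever $w_e$ alone is replaced by $w_e+\delta$ with $|\delta|<tw_e$. Thus $w_e\rho_e$ is the gain margin studied in [2]. The bound $\rho_e\ge1$ always holds, and $\rho_e>2$ guarantees that the sign of the edge may be reversed. The best margin that the topology permits is
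$$\rho(\mathcal G)=\sup_{w>0}\ \min_{e\in\mathcal E}\rho_e(w).$$

### A. Gain Margin Analysis

By (3), $p_w$ is affine in each weight. Perturbing the weight of $e=(i,j)$ by $\delta$ therefore changes $p_w(s)$ into $p_w(s)\,(1-\delta M_e(s))$, where
$$M_e(s)=-\frac{1}{p_w(s)}\frac{\partial p_w(s)}{\partial w_e}=-(\mathbf b_i-\mathbf b_j)^T(sI+L_w)^{-1}\mathbf b_i . \tag{11}$$
This is the loop transfer function of [2]. Let $\|M_e\|_\infty$ be the supremum of its modulus on the imaginary axis.

**Lemma 6.** *For $w>0$ and every real $s\ge0$,*
$$-w_eM_e(s)\ \le\ 1/\rho_e(w)\ \le\ w_e\|M_e\|_\infty .$$
*In particular, $\mu_e\le1/\rho_e(w)$.*

*Proof.* If $M_e(s)<0$, the perturbation $\delta=1/M_e(s)$ places a zero of the perturbed polynomial at $s\ge0$. This gives the first inequality, and $-w_eM_e(0)=\mu_e$ by (3). As long as $|\delta|\,\|M_e\|_\infty<1$, no zero can reach the imaginary axis. This gives the second inequality. ∎

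Lemma 5 concerns only $n$ principal minors. They determine the dynamics once the agents run on separate time scales, as in the theorem of Fisher and Fuller [12]. Given a labelling of the nodes and $0<\epsilon<1$, define
$$w_e^\epsilon=\epsilon^{-i}w_e\qquad\text{for each edge }e\text{ with parent }i .$$

**Lemma 7.** *Let $A_k=\{1,\dots,k\}$ be admissible for all $k$.*

1. *Let $K\subset\mathbb R^m$ be a compact set of weight vectors on which every $Z_{A_k}$ is positive. For all sufficiently small $\epsilon$ and all $w\in K$, the polynomial $p_{w^\epsilon}$ has $n-1$ distinct negative real zeros.*
2. *Let $w>0$, and let $M_e^\epsilon$ be the transfer function for the weights $w^\epsilon$. Then, as $\epsilon\to0$,*
$$w_e^\epsilon\|M_e^\epsilon\|_\infty\le\max_k\mu_e^{A_k}(w)+O(\sqrt\epsilon).$$

*Proof.* An $A$-forest has one outgoing edge at each node outside $A$. Hence (3) gives
$$\epsilon^{n(n+1)/2}\,s\,p_{w^\epsilon}(s)=\sum_{A\ne\emptyset}Z_A(w)\,t_A,\qquad t_A=\prod_{i\in A}(\epsilon^is). \tag{12}$$

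1) Take $s=-\epsilon^{-k-1/2}$, where $1\le k\le n$. Then $|\epsilon^is|\ge\epsilon^{-1/2}$ for $i\le k$, and $|\epsilon^is|\le\epsilon^{1/2}$ for $i>k$. Thus $|t_A|\le\sqrt\epsilon\,|t_{A_k}|$ for every $A\ne A_k$. For small $\epsilon$, uniformly on $K$, the sum (12) has the sign $(-1)^k$ at this point. It therefore changes sign $n-1$ times on the negative real axis, which accounts for all zeros of $p_{w^\epsilon}$.

2) By (11) and (12),
$$-w_e^\epsilon M_e^\epsilon(s)=\frac{\sum_A\mu_e^AZ_At_A}{\sum_AZ_At_A}, \tag{13}$$
where the sums run over admissible sets and the coefficients are evaluated at $w$.

Let $s\ne0$ be imaginary. Write $|s|=\epsilon^{-y}$, and choose $k\in\{2,\dots,n\}$ nearest to $y$. Then $|\epsilon^is|\ge\epsilon^{-1/2}$ for $2\le i<k$, and $|\epsilon^is|\le\epsilon^{1/2}$ for $i>k$. Put $T=\max\{|t_{A_{k-1}}|,|t_{A_k}|\}$. Every set containing node $1$, other than $A_{k-1}$ and $A_k$, has $|t_A|\le\sqrt\epsilon\,T$. The same bound holds when $1\notin A$, because replacing an element of $A$ by $1$ multiplies $|t_A|$ by at least $1/\epsilon$.

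Up to errors $O(\sqrt\epsilon\,T)$, uniform in $s$, both sums in (13) thus reduce to the terms for $A_{k-1}$ and $A_k$. These two terms are perpendicular in the complex plane, since $t_{A_k}/t_{A_{k-1}}=\epsilon^ks$. The reduced denominator therefore has modulus at least $T\min_lZ_{A_l}$. The modulus of the reduced numerator is at most $\max_l\mu_e^{A_l}$ times that of the reduced denominator. This proves the bound for $s\neq0$, and continuity covers $s=0$. ∎

### B. Consensus with One Uncertain Edge

The margins that can be prescribed on all the edges at once are now characterised within a factor of two.

**Theorem 1.** *Let $\mathcal G$ have a globally reachable node, and let a number $\gamma_e>0$ be given for every edge. For a subpartition $\mathcal S=\{S_1,\dots,S_q\}$, put*
$$C(\mathcal S)=\frac1{q-1}\sum_{a=1}^q\ \sum_{e\in\mathrm{out}(S_a)}\frac1{\gamma_e}.$$

1. *If some $w>0$ has $\rho_e(w)\ge\gamma_e$ for all $e$, then $C(\mathcal S)\ge1$ for every $\mathcal S$.*
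2. *If $C(\mathcal S)>2$ for every $\mathcal S$, then some $w>0$ has $w_e\|M_e\|_\infty<1/\gamma_e$, and hence $\rho_e(w)>\gamma_e$, for all $e$.*

*Proof.* 1) A rooted in-branching contains an edge of $\mathrm{out}(S_a)$ whenever its root lies outside $S_a$. This happens for at least $q-1$ of the sets. Taking expectations gives $\sum_a\sum_{e\in\mathrm{out}(S_a)}\mu_e\ge q-1$, and $\mu_e\le1/\gamma_e$ by Lemma 6.

2) There are finitely many subpartitions, so $c_e=\theta/\gamma_e$ satisfies (9) for some $\theta\in(0,1)$. Take the weights $w$ and the labelling from Lemma 5. By Lemma 7,
$$w_e^\epsilon\|M_e^\epsilon\|_\infty\le\theta/\gamma_e+O(\sqrt\epsilon)<1/\gamma_e$$
for small $\epsilon$. By Lemma 6, the weights $w^\epsilon$ have the required margins. ∎

**Theorem 2.** *Every digraph $\mathcal G$ with a globally reachable node satisfies*
$$\tfrac12\,\nu(\mathcal G)\ \le\ \rho(\mathcal G)\ \le\ \nu(\mathcal G).$$

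*Proof.* If $\gamma_e=\gamma$ for all $e$, the minimum of $C(\mathcal S)$ is $\nu/\gamma$. By Theorem 1, no common margin $\gamma>\nu$ is achievable, and every $\gamma<\nu/2$ is achievable. ∎

The lower bound improves on the trivial value $1$ as soon as $\nu>2$. Theorem 1 bounds $\|M_e\|_\infty$, so the small gain theorem also gives consensus under a time-varying perturbation $|\delta(t)|\le\gamma_ew_e$ of any one fixed edge.

Both families treated in [2] attain the upper bound with unit weights. In an acyclic digraph, the margin of an edge is then the out-degree of its parent, and the least out-degree of a follower is an upper bound on $\nu$. In the directed cycle, every margin is $n/(n-1)$ [2], [17], and the partition into single nodes gives $\nu\le n/(n-1)$. In both cases, therefore, $\rho=\nu$.

### C. Consensus with Several Uncertain Edges

Suppose now that every weight is multiplied by an unknown constant $\alpha_e\in[-1,1]$. The values $1$, $0$ and $-1$ describe a healthy, a deleted and a sign-reversed edge, respectively.

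**Theorem 3.** *Under the hypothesis of Theorem 1, part 2, the weights in that theorem can be chosen to have the following additional property. For every constant vector $\alpha\in[-1,1]^m$ with*
$$\sum_{e\in\mathcal E}\frac{1-\alpha_e}{\gamma_e}\le1, \tag{14}$$
*the protocol with weights $\alpha_ew_e$ reaches consensus. The $n-1$ non-zero eigenvalues of its Laplacian are real, positive and distinct.*

*Proof.* Take $\theta$, $w$ and the labelling from the proof of Theorem 1, before the time scales are separated. Write $\alpha w$ for the vector with entries $\alpha_ew_e$. Since $|\alpha_e|\le1$, telescoping gives, for every edge set $F$,
$$1-\prod_{e\in F}\alpha_e\le\sum_{e\in F}(1-\alpha_e).$$
Averaging over the random $A_k$-forest yields
$$\frac{Z_{A_k}(\alpha w)}{Z_{A_k}(w)}\ \ge\ 1-\sum_e(1-\alpha_e)\,\mu_e^{A_k}\ \ge\ 1-\theta\ >\ 0 .$$
The vectors $\alpha w$ allowed by (14) form a compact set, and $(\alpha w)^\epsilon=\alpha w^\epsilon$. Part 1 of Lemma 7 proves the claim for $w^\epsilon$, for all sufficiently small $\epsilon$. ∎

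**Corollary 1.** *Let $\mathcal G$ have a globally reachable node.*

1. *There are positive weights under which consensus is reached whenever any set of fewer than $\nu/4$ weights is multiplied by arbitrary constants in $[-1,1]$.*
2. *There is a set of fewer than $2\nu$ edges whose deletion prevents consensus for every choice of weights.*

*Proof.* 1) Let $t$ be the largest integer below $\nu/4$. There is nothing to prove if $t=0$. Otherwise apply Theorem 3 with $\gamma_e=2t<\nu/2$. Each faulty edge contributes at most $1/t$ to (14).

2) In a subpartition attaining (2), the two sets with the fewest outgoing edges have at most $2\nu(q-1)/q<2\nu$ such edges together. No rooted in-branching remains once these are deleted, so $p_w(0)=0$. ∎

## IV. Examples

Two families of digraphs show why the design problem is not solved at zero frequency, and why the qualifications in the theorems are needed. All the calculations are analytic.

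### A. A Ring with Unequal Directions

Take the nodes $\mathbb Z_n$, $n\geq3$, with $k\ge2$ parallel forward edges $(i,i+1)$ and one backward edge $(i,i-1)$ at every node. Each non-empty proper subset has at least $k+1$ outgoing edges. The partition into single nodes therefore attains (2), and
$$\nu=\frac{m}{n-1}=\frac{n(k+1)}{n-1}.$$

*The best zero-frequency design is poor.* Give each forward edge the weight $1/k$ and each backward edge the weight $y$. A random in-branching has $t\in\{0,\dots,n-1\}$ backward edges with probability proportional to $y^t$. Choose $y=y_n\in(0,1)$ so that the mean of $t$ is $(n-1)/(k+1)$, and call the resulting weights $w^*$. By symmetry, $\mu_e=1/\nu$ for every edge. This minimises $\max_e\mu_e$, because $\sum_e\mu_e=n-1$.

The mean of $t$ is at most $y/(1-y)$, so $y_n\to1$ as $n\to\infty$ with $k$ fixed. For fixed real $s>0$, expand $(sI+L_{w^*})^{-1}$ in powers of the weighted adjacency matrix. This series converges uniformly in $n$. Its entries at a fixed offset therefore tend to those for the bi-infinite path with unit weights in both directions. On that path, the entry at distance $d$ is $\xi^{d}/(\xi^{-1}-\xi)$, where $\xi\in(0,1)$ solves $\xi+\xi^{-1}=2+s$. For a backward edge, (11) gives
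$$\lim_{n\to\infty}\big(-w_e^*M_e(s)\big)=\frac{\xi}{1+\xi}. \tag{15}$$
The right side tends to $1/2$ as $s\to0$. By Lemma 6, $\limsup_n\rho_e(w^*)\le2$ for every $k$, although $\rho(\mathcal G)>(k+1)/2$ by Theorem 2.

*The upper bound can be strict.* Since $\nu>3$, (15) allows $s>0$ and a large $n$ to be fixed so that $-w_e^*M_e(s)>1/\nu$ for a backward edge. Suppose that $\min_e\rho_e(w^N)\to\nu$ for some sequence $w^N>0$. Lemma 6 and $\sum_e\mu_e=m/\nu$ force $\mu_e(w^N)\to\mu_e(w^*)$ for every edge.

In the variables $\log w_e$, the vector $(\mu_e)$ is the gradient of $\log p_w(0)$. The Hessian is the covariance matrix of the indicator vector of a random in-branching. Its kernel consists of the vectors whose sum is the same over every in-branching. Comparing the in-branchings made only of forward edges, and those made only of backward edges, shows that such a vector is constant.

On the hyperplane $\sum_e\log w_e=\sum_e\log w_e^*$, the map $w\mapsto(\mu_e)$ is consequently an injective local diffeomorphism into the hyperplane $\sum_e\mu_e=n-1$. Its inverse is continuous. A common rescaling of the weights changes neither $\mu_e$ nor $\rho_e$, so it may be assumed that $w^N\to w^*$. Lemma 6 at the chosen $s$ now gives a contradiction. Hence $\rho(\mathcal G)<\nu(\mathcal G)$.

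Replacing every edge by $t$ parallel copies multiplies both $\rho$ and $\nu$ by $t$, since it is best to divide a weight equally among the copies. Thus $\rho/\nu$ can stay a fixed distance below one as $\nu\to\infty$.

### B. A Hub with Long Routes to the Leader

Join a hub $h$ to a leader $r$ by $k\ge2$ internally disjoint directed paths, each with $\ell\geq1$ interior nodes. Give every interior node $k-1$ further edges back to $h$. Then $n=k\ell+2$. A set that contains $h$ but not $r$ is left by each of the $k$ paths. A non-empty set of interior nodes is left by all $k$ edges of its last node on some path. Hence $\nu=k$.

For positive weights, let $\beta_i$ be the fraction of the outgoing weight of an interior node $i$ that lies on its forward edge $e$. In any in-branching, a back edge at $i$ can be exchanged for $e$. Conditioning on the edges at all other nodes therefore gives
$$\beta_i\le\mu_e\le1/\rho_e. \tag{16}$$

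*Separated time scales are unavoidable.* Suppose that $\rho_e\ge\gamma>1$ for all edges. Let $x_h=1$ and $x_r=0$. At an interior node $i$, let $1-x_i$ be the product of the fractions $\beta$ from $i$ to the end of its path. Then $x>0$ outside $r$, and $L_wx=0$ at the interior nodes. By (16),
$$(L_wx)_h\le\gamma^{-\ell}\operatorname{tr}L_w .$$
The Collatz–Wielandt bound, applied to $L_w$ with the row and column of $r$ removed, shows that $L_w$ has a positive eigenvalue at most $\gamma^{-\ell}\operatorname{tr}L_w$. The largest and smallest moduli of its non-zero eigenvalues thus differ by a factor of at least $\gamma^\ell/(n-1)$. For fixed $k$ and $\gamma$, this is exponential in $n$.

*Corollary 1 fails if faults can amplify.* Let $t=\lceil\log_{4/3}k\rceil$ and $\ell\ge t$. For any positive weights, consensus can be destroyed by multiplying at most $t$ weights by numbers in $[-2,2]$.

If some $\beta_i\ge1/2$, reversing that forward edge multiplies $p_w(0)$ by $1-2\mu_e\le0$. Otherwise, choose an outgoing edge of the hub with $\mu_e\ge1/k$. Multiply it by $-2$, and multiply $t-1$ further edges of its path by $2$. An in-branching that contains $e$ contains the whole path. Conditionally on the absence of $e$, the interior nodes of that path use their forward edges independently, with probabilities $\beta_i<1/2$. Hence $p_w(0)$ is multiplied by at most
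$$-2^t/k+(3/2)^{t-1}<0 .$$
In either case, the perturbed monic polynomial has a nonnegative real zero.

*Equal weights can waste the connectivity.* Add the single edge $e=(h,r)$, which leaves $\nu=k$. There are $k^{k\ell}$ in-branchings that contain $e$, and $k\cdot k^{(k-1)\ell}$ that do not. With unit weights, Lemma 6 gives $\rho_e\le1+k^{1-\ell}$, whereas Theorem 2 provides every margin below $k/2$.

## V. Conclusions

The best relative gain margin of the consensus protocol over a digraph with a globally reachable node was shown to equal the fractional packing number of its rooted in-branchings, within a factor of two. This gives the optimised margin a graph theoretic meaning for general digraphs, with acyclic digraphs and directed cycles as cases of equality. The same number determines, up to constant factors and rounding, how many simultaneous deletions, attenuations and sign reversals a fixed linear protocol can withstand.

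Three questions remain open. The supremum of $\nu/\rho$ over all digraphs is greater than one and at most two, but its value is not known. The weights are obtained from Brouwer's theorem, and no polynomial time algorithm for finding them is given. Finally, the result for several edges assumes constant faults, and its extension to faults that switch in time is not addressed here.
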